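\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oz}{\overline{z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily On the noise floor of the stochastic primal-dual algorithm with correction step}
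\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic primal-dual algorithm with correction step when the step-size $\gamma$ is
constant, the cocoercive operator is $\mu$-strongly monotone, and the variance $\sigma^2$ of its
estimates does not vanish. In this situation stochastic forward-backward splitting keeps a mean
square error of order $\gamma\sigma^2/\mu$. We show that the primal-dual method does not. On one
inclusion, started at the solution and perturbed by independent errors $\pm\sigma$, its primal
iterates are unbounded for every realization. We then determine, up to absolute constants, the
worst factor by which $\gamma\sigma^2/\mu$ is exceeded after $N$ iterations. It is
$\log^2(\gamma\mu N)$ for independent identically distributed samples,
$\min\{\sqrt N,\gamma\mu N\}$ for general unbiased estimates, and $\log(\gamma\mu N)$ for general
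unbiased estimates in minimization problems. Necessary and sufficient conditions on decreasing
variances for mean square convergence follow.
\end{abstract}

\section{Introduction}

The proximal alternating predictor-corrector method \cite{LV,CHZ,DST} minimizes the sum of a smooth
function and a composite nonsmooth one without inverting any linear operator. Rosasco, Villa and
V\~u \cite{RVV} extended it to monotone inclusions, added a projection onto a subspace $V$, and
allowed the cocoercive operator $B$ to be replaced by unbiased estimates. For step-sizes bounded away
from zero, they proved almost sure weak convergence provided that the variances are summable
\cite[Theorem~3.2]{RVV}.

Sampling with a fixed batch size does not, in general, give summable variances. One then expects the
iterates to settle in a neighborhood of the solution, at least if $B$ is $\mu$-strongly monotone.
For forward-backward splitting this is true: with step-size $\gamma$ and variance $\sigma^2$, the
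mean square error is asymptotically at most $\gamma\sigma^2/\mu$, whatever the set-valued operator
is. This level is called the noise floor. We ask whether the primal iterates of the algorithm in
\cite{RVV} have a noise floor too.

The available results of this type rely on contraction in the dual variable as well. The mean square
bounds in \cite{CP} concern strict quasicontractions. Linear rates for stochastic variants of the
method are obtained in \cite{SCMR} when the composite term is smooth or encodes linear equations.
For strongly convex minimization with decreasing steps, \cite{ZZ} gives rates when the linear
operator is surjective, and convergence along a subsequence otherwise. Other guarantees under
persistent noise concern averaged iterates \cite{RVV,SMF}, fixed point residuals with vanishing
steps \cite{BrCo}, or regularized schemes \cite{ZLS}. If only $B$ is strongly monotone, the
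Fej\'er-type inequality behind \cite{RVV} bounds the \emph{time average} of the mean square error by
the noise floor. For the $N$th iterate it only gives a bound that grows linearly in $N$.

We show that the answer is negative, and we find the exact size of the failure. Start the algorithm
at a solution and let $\gamma\mu N\geq2$. In units of $\gamma\sigma^2/\mu$, and up to absolute
constants, the worst value of $\E\|x_N-\ox\|^2$ is as follows.
\begin{center}
\begin{tabular}{llll}
problem & estimates of $B$ & worst case & \\ \hline
monotone inclusion & i.i.d.\ samples & $\log^2(\gamma\mu N)$ & Theorem~\ref{t:iid}\\
monotone inclusion & unbiased & $\min\{\sqrt N,\gamma\mu N\}$ & Theorem~\ref{t:mart}\\
minimization & unbiased & $\log(\gamma\mu N)$ & Theorem~\ref{t:min}
\end{tabular}
\end{center}
The reason is that the dual variable can store the energy of the errors for a long time and then
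return it to the primal variable in a short burst. In our examples $B=\mu\Id$ and the linear
operator is the identity, so the projection onto $V$ is the only difference from forward-backward
splitting. The upper bounds need no rank, smoothness or boundedness assumption on the composite
term. They also identify what replaces summability. For nonincreasing variances $\sigma_n^2$, mean
square convergence holds on all strongly monotone inclusions if and only if
$\sum_{n<N}\sigma_n^2=o(\sqrt N)$, and on all strongly convex problems if and only if
$\sigma_n^2\log n\to0$. Thus the passage from subdifferentials to monotone operators, which leaves
the hypotheses of the convergence theorem in \cite{RVV} unchanged, reduces the tolerance to noise.

Section~\ref{s:prel} collects the tools. Monotone inclusions are treated in Section~\ref{s:main},
and minimization in Section~\ref{s:saddle}. In Section~\ref{s:sum} the results are transferred to
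sums of composite operators, where two terms suffice for all the lower bounds.

\begin{problem}\label{p:1}
Let $\HH$ and $\GG$ be real separable Hilbert spaces and let $\beta,\mu>0$. We are given a
$\beta$-cocoercive and $\mu$-strongly monotone operator $B\colon\HH\to\HH$, a maximally monotone
operator $A\colon\GG\to2^{\GG}$, a bounded linear operator $L\colon\HH\to\GG$, and a closed subspace
$V\subset\HH$. The goal is to find the point $\ox$, assumed to exist, such that
\[
0\in B\ox+L^*A(L\ox)+N_V\ox .
\]
We fix $\ov\in A(L\ox)$ such that $B\ox+L^*\ov\in V^\perp$, and we set $\oz=(\ox,\ov)$.
\end{problem}

\section{Notation and preliminary results}\label{s:prel}

Our notation for convex analysis is that of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$, and $P_D$,
$N_D$ and $\iota_D$ are the projector, the normal cone operator and the indicator function of a
closed convex set $D$. A map $F$ is firmly nonexpansive if
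$\scal{Fz-Fz'}{(z-Fz)-(z'-Fz')}\geq0$ on its domain, or equivalently if $2F-\Id$ is nonexpansive.
For a positive semidefinite operator $R$ we write $\|v\|_R^2=\scal{Rv}{v}$. The letters $c$ and $C$
denote strictly positive absolute constants, whose values may change. Throughout,
$(\varepsilon_n)_{n\in\NN}$ are independent uniform signs, and $b_n$ is a binomial random variable
with parameters $n$ and $1/2$. We often use that, for $\kappa\in\left]0,1/2\right]$,
\begin{equation}\label{e:elem}
1-\kappa\geq4^{-\kappa}\qquad\text{and}\qquad
\sum_{0\leq j<\lfloor1/\kappa\rfloor}(1-\kappa)^{2j}\geq\frac1{32\kappa}.
\end{equation}

\begin{lemma}[Kirszbraun--Valentine and Minty; see \cite{BC}]\label{l:ext}
A firmly nonexpansive map from a subset of a Hilbert space into that space has a firmly nonexpansive
extension to the whole space. An everywhere defined firmly nonexpansive map is the resolvent of a
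maximally monotone operator.
\end{lemma}

The next lemma is a dyadic chaining estimate.

\begin{lemma}\label{l:chain}
Let $\kappa\in\left]0,1/2\right]$, let $s\geq0$, and let $(a_n)_{n\in\NN}$ be a real sequence.
Suppose that, for every $l\geq1$, each of the quantities
\[
\kappa\sum_{n<l}a_n^2,\qquad\kappa\sum_{n\in\NN}(a_{n+l}-a_n)^2,\qquad\sup_{n\in\NN}(a_{n+l}-a_n)^2
\]
is at most $ls^2$. Then $|a_N|\leq s\,(6+\log_2(\kappa N))/(2\sqrt\kappa)$ whenever $\kappa N\geq1$.
\end{lemma}
\begin{proof}
Set $m_l=l^{-1}\sum_{n=N}^{N+l-1}a_n$ and $l_0=\lceil1/\kappa\rceil$. The third bound gives
$|a_N-m_{l_0}|\leq s/\sqrt\kappa$. The second one and the Cauchy--Schwarz inequality give
\[
|m_{2l}-m_l|=\frac1{2l}\Big|\sum_{n=N}^{N+l-1}(a_{n+l}-a_n)\Big|\leq\frac{s}{2\sqrt\kappa}.
\]
The first one gives $m_l^2\leq2s^2/\kappa$ for $l\geq N$. Such an $l$ is reached from $l_0$ after
$\lceil\log_2(\kappa N)\rceil$ doublings, and $1+\sqrt2+1/2\leq3$.
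\end{proof}

The last lemma combines two classical constructions: Fej\'er's bounded polynomials with large partial
sums \cite[Chapter~VIII]{Zyg}, and the storage function of a passive linear system \cite{Wil}. Here
$\ell^2$ is indexed by $\{1,2,\ldots\}$, and $[u,y]=(u,y(1),y(2),\ldots)$ for $u\in\RR$ and
$y\in\ell^2$.

\begin{lemma}\label{l:fejer}
Let $1=M_0<M_1<\cdots$ be a finite or infinite sequence of integers with $M_i\geq2M_{i-1}$. There
exist $f\in\ell^2$ and an equivalent Hilbert norm $\|\cdot\|_*$ on $\ell^2$ such that
$\varphi(y)=\sum_jf_jy(j)$ and $\Theta(t)=\sum_{1\leq j\leq t}f_j$ satisfy the following.
\begin{enumerate}
\item $\|[u,y]\|_*^2+\varphi(y)^2=u^2+\|y\|_*^2$ for all $u\in\RR$ and $y\in\ell^2$.
\item For all $t\in\NN$ and $i\geq1$, we have $0\leq\Theta(t)\leq C\log(t+2)$ and
\[
\Theta(t)\geq\frac1{42}\log\frac{M_i}{M_{i-1}+|t-M_i|}.
\]
\end{enumerate}
\end{lemma}
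\begin{proof}
Define $f$ by
\[
\sum_{j\geq1}f_j\zeta^j=\frac1{42}\sum_{i\geq1}Q_i(\zeta),\qquad
Q_i(\zeta)=\sum_{M_{i-1}\leq j<M_i}\frac{\zeta^{M_i-j}-\zeta^{M_i+j}}{j}.
\]
The coefficients of $Q_i$ have norm at most $2M_{i-1}^{-1/2}$, so the series converges in $\ell^2$.
At a point of the unit circle with argument $\pm\vartheta$, $\vartheta\in\left]0,\pi\right]$, we have
$|Q_i|=2|\sum_{M_{i-1}\leq j<M_i}j^{-1}\sin j\vartheta|$. Over all blocks, the terms with
$j\leq1/\vartheta$ contribute at most $1$ to these sine sums. By Abel summation, the rest of a block
contributes at most $\pi/(a\vartheta)$, where $a>1/\vartheta$ is its first index. These bounds add up
to at most $3\pi$. Hence $\sum_i|Q_i|/42\leq1/2$ on the circle.

Set $\varphi_k(y)=\sum_jf_jy(k+j)$, so that $\varphi_0=\varphi$. By Parseval's identity,
$\sum_{k\geq0}\varphi_k(y)^2\leq\|y\|^2/4$. Thus $\|y\|_*^2=\|y\|^2-\sum_{k\geq1}\varphi_k(y)^2$
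defines an equivalent Hilbert norm. Since $\varphi_k([u,y])=\varphi_{k-1}(y)$ for $k\geq1$, (i) holds.

The coefficients of $Q_i$ up to degree $t$ add up to the sum of $1/j$ over those
$j\in[M_{i-1},M_i[$ which satisfy $j\geq M_i-t$ and $j>t-M_i$. This gives both lower bounds in (ii).
The upper bound is Lebesgue's estimate for the partial Fourier sums of a bounded function
\cite[Chapter~II]{Zyg}.
\end{proof}

\section{Algorithm and mean square estimates}\label{s:main}

We consider \cite[Algorithm~3.1]{RVV} with constant parameters. Its dual step-size $\tau$ and its
strongly positive preconditioner $U$ can be absorbed in the data: with $W=(\tau U)^{1/2}$, replace
$L$, $A$ and $v_n$ by $WL$, $W^{-1}AW^{-1}$ and $W^{-1}v_n$. The condition that
$(\tau U)^{-1}-LP_VL^*$ be positive semidefinite then reads $\|LP_V\|\leq1$.

\begin{algorithm}\label{a:1}
Suppose that $\|LP_V\|\leq1$, let $\gamma\in\left]0,\beta/2\right]$, and set $\kappa=\gamma\mu$.
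Let $z_0=(x_0,v_0)$ and $(r_n)_{n\in\NN}$ be square integrable, with values in $V\times\GG$ and in
$\HH$ respectively. Define $z_n=(x_n,v_n)$ by
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
p_n=P_V(x_n-\gamma(L^*v_n+r_n))\\
v_{n+1}=J_{\gamma^{-1}A^{-1}}(v_n+\gamma^{-1}Lp_n)\\
x_{n+1}=P_V(x_n-\gamma(L^*v_{n+1}+r_n)).
\end{array}\right.
\end{equation}
\end{algorithm}

Since $\mu\beta\leq1$, we have $\kappa\leq1/2$. The numbers $\beta$, $\mu$ and $\gamma$ are fixed but
arbitrary, in the lower bounds as well. We write $\xi_n=r_n-Bx_n$ and consider two noise models.
\begin{itemize}
\item[(U)] \emph{Unbiased estimates.} For some filtration $(\FF_n)_{n\in\NN}$, $z_0$ is
$\FF_0$-measurable, $r_n$ is $\FF_{n+1}$-measurable, $\E[\xi_n|\FF_n]=0$, and
$\E\|\xi_n\|^2\leq\sigma_n^2$.
\item[(S)] \emph{Sampling.} $r_n=B_{\theta_n}x_n$, where the $\theta_n$ are i.i.d.\ and independent
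of $z_0$, the map $(\theta,x)\mapsto B_\theta x$ is measurable, each $B_\theta$ is
$\beta$-cocoercive, $\E B_{\theta_0}x=Bx$ for all $x$, and $\E\|B_{\theta_0}\ox-B\ox\|^2\leq\sigma^2$.
\end{itemize}
Model (U) is that of \cite{RVV}, without summability. Additive centered i.i.d.\ errors fit both models.

\medskip\noindent{\bf Basic inequalities.}
In the proofs of upper bounds we assume that $V=\HH$. This amounts to replacing $\HH$, $L$, $B$,
$B_\theta$ and $r_n$ by $V$, $L|_V$, $P_VB$, $P_VB_\theta$ and $P_Vr_n$, which preserves the iterates
and the hypotheses. We use the seminorm
\[
\tn{(x,v)}^2=\|x\|^2+\gamma^2\|v\|_R^2,\qquad R=\Id-LP_VL^*.
\]
Let $T$ be the map $z_n\mapsto z_{n+1}$ obtained with $r_n=Bx_n$, so that $T\oz=\oz$. For $n\geq t$,
let $z_n^{[t]}=(x_n^{[t]},v_n^{[t]})=T^{n-t}z_t$. This is the run in which the noise is switched off
at time $t$.

\begin{lemma}\label{l:basic}
Let $z^+$ and $z'^+$ be obtained by one iteration from $z=(x,v)$ and $z'=(x',v')$, with estimates $r$
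and $r'$. Then
\begin{align}
\tn{z^+-z'^+}^2&\leq\|x-x'-\gamma(r-r')\|^2+\gamma^2\|v-v'\|_R^2,\label{e:step}\\
\tn{Tz-Tz'}^2&\leq\tn{z-z'}^2-\kappa\|x-x'\|^2-\tfrac12\tn{(z-Tz)-(z'-Tz')}^2.\label{e:T}
\end{align}
Moreover, under {\rm(U)}, for $n\geq t$,
\begin{equation}\label{e:restart}
\E\tn{z_n-z_n^{[t]}}^2+\kappa\sum_{t\leq j<n}\E\|x_j-x_j^{[t]}\|^2\leq\gamma^2\sum_{t\leq j<n}\sigma_j^2.
\end{equation}
\end{lemma}
\begin{proof}
Set $q=x-\gamma r$. By \eqref{e:alg},
\begin{equation}\label{e:u}
q-x^+=\gamma L^*v^+\qquad\text{and}\qquad u:=Lx^+-\gamma R(v^+-v)\in A^{-1}v^+ .
\end{equation}
Let $\delta$ denote the difference between unprimed and primed quantities. Then
\[
\scal{\delta x^+}{\delta q-\delta x^+}+\gamma^2\scal{\delta v^+}{R(\delta v-\delta v^+)}
=\gamma\scal{\delta v^+}{\delta u}\geq0,
\]
that is, $\tn{\delta z^+}^2+\tn{(\delta q,\delta v)-\delta z^+}^2\leq\tn{(\delta q,\delta v)}^2$.
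This contains \eqref{e:step}. Since
$2\scal{\delta x}{Bx-Bx'}\geq\mu\|\delta x\|^2+\beta\|Bx-Bx'\|^2$ and $\beta\geq2\gamma$,
\begin{equation}\label{e:fwd}
\|\delta x-\gamma(Bx-Bx')\|^2\leq(1-\kappa)\|\delta x\|^2-\gamma^2\|Bx-Bx'\|^2 .
\end{equation}
Together with $\tn{a+b}^2\leq2\tn a^2+2\tn b^2$, these two inequalities give \eqref{e:T}. Finally,
$z_j$ and $z_j^{[t]}$ are $\FF_j$-measurable and $\E[\xi_j|\FF_j]=0$. Hence \eqref{e:step} and
\eqref{e:fwd} yield
\[
\E\tn{z_{j+1}-z_{j+1}^{[t]}}^2\leq\E\tn{z_j-z_j^{[t]}}^2-\kappa\E\|x_j-x_j^{[t]}\|^2+\gamma^2\sigma_j^2,
\]
and \eqref{e:restart} follows by summation.
\end{proof}

Under (S), cocoercivity of the $B_\theta$ gives
\[
\E\|\delta x-\gamma(B_{\theta_0}x-B_{\theta_0}x')\|^2
\leq\|\delta x\|^2-(2\gamma-\gamma^2/\beta)\scal{\delta x}{Bx-Bx'}\leq(1-\kappa)\|\delta x\|^2.
\]
Consequently, two runs driven by the same samples under (S), or by the same errors $\xi_n$ under (U),
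satisfy
\begin{equation}\label{e:couple}
\E\tn{z_{n+1}-z'_{n+1}}^2\leq\E\tn{z_n-z_n'}^2-\kappa\E\|x_n-x_n'\|^2 .
\end{equation}
Taking $z_0'=\oz$, we get
\begin{equation}\label{e:transient}
\sum_{n\in\NN}\E\|x_n-x_n'\|^2\leq\kappa^{-1}\E\tn{z_0-\oz}^2.
\end{equation}
So the starting point only contributes a square summable transient, and we state the estimates for
$z_0=\oz$.

\medskip\noindent{\bf A family of examples.}
A \emph{model instance} of Problem~\ref{p:1} is one in which
\[
\HH=\GG=X\oplus Y,\qquad V=X\oplus\{0\},\qquad L=\Id,\qquad B=\mu\Id,\qquad0\in A0 .
\]
We identify $V$ with $X$, take $z_0=\oz=0$, and use $X$-valued errors. The following lemma is a form
of Spingarn's partial inverse \cite{Spi}; see also \cite{Bri}.

\begin{lemma}\label{l:model}
Let $F=(F_X,F_Y)$ be firmly nonexpansive on $X\oplus Y$, with $F0=0$. There is a model instance for
which, $y_n$ being the $Y$-component of $\gamma v_n$,
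\begin{equation}\label{e:model}
(x_{n+1},y_{n+1})=F\big((1-\kappa)x_n-\gamma\xi_n,\;y_n\big).
\end{equation}
If $(q,y)\mapsto(q-F_X(q,y),F_Y(q,y))$ is the projector onto a closed convex cone $D$, then $F$ is
firmly nonexpansive, and one can take $A=N_{D^\ominus}$, where $D^\ominus$ is the polar cone.
\end{lemma}
\begin{proof}
Set $P(q,y)=(q-F_X(q,y),F_Y(q,y))$. The maps $2P-\Id$ and $2F-\Id$ differ by the sign of the
$X$-component, so $P$ is firmly nonexpansive if and only if $F$ is. Write $P=J_M$ by
Lemma~\ref{l:ext}, and set $A=\gamma^{-1}M^{-1}$. With $q_n=(1-\kappa)x_n-\gamma\xi_n$, the iteration
\eqref{e:alg} gives $\gamma v_n+p_n=(q_n,y_n)$, then $\gamma v_{n+1}=P(q_n,y_n)$, and then
$x_{n+1}=F_X(q_n,y_n)$. If $P=P_D$, then $M=N_D$ and $A=N_{D^\ominus}$.
\end{proof}

\noindent{\bf Independent identically distributed samples.}
Our first theorem shows that there is no noise floor, even for bounded i.i.d.\ errors.

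\begin{theorem}\label{t:iid}
Consider Algorithm~\ref{a:1} with $z_0=\oz$, and let $\sigma>0$.
\begin{enumerate}
\item Under {\rm(S)}, for every $N\geq1/\kappa$,
\[
\E\|x_N-\ox\|^2\leq\frac{\gamma\sigma^2}{2\mu}\big(6+\log_2(\kappa N)\big)^2.
\]
\item For every $N\geq2/\kappa$ there is a model instance, with $X=\RR^2$ and
$\xi_n=(\sigma\varepsilon_n,0)$, such that
$\E\|x_N-\ox\|^2\geq c\,(\gamma\sigma^2/\mu)\log^2(\kappa N)$.
\item There is a model instance, with the same $X$ and $\xi_n$, such that for every sequence of signs
\[
\limsup_{n\to\infty}\frac{\|x_n-\ox\|^2}{\log^2n}\geq c\,\frac{\gamma\sigma^2}{\mu}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For every $x$ we have
$\E\|B_{\theta_0}x-B\ox\|^2\leq2\beta^{-1}\scal{x-\ox}{Bx-B\ox}+2\sigma^2$. Since $2\gamma\leq\beta$,
it follows that
\[
\E\|x-\ox-\gamma(B_{\theta_0}x-B\ox)\|^2\leq(1-\kappa)\|x-\ox\|^2+s^2,\qquad s^2=2\gamma^2\sigma^2.
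\]
Set $a_n=(\E\|x_n-\ox\|^2)^{1/2}$. Applying \eqref{e:step} with $z'=\oz$ and $r'=B\ox$, we obtain
\begin{equation}\label{e:energy}
(\forall l\geq1)\qquad\E\tn{z_l-\oz}^2+\kappa\sum_{n<l}a_n^2\leq ls^2 .
\end{equation}
Now start a second run at time $l$ from $z_l'=\oz$, with the samples $\theta_l,\theta_{l+1},\ldots$.
Then $x'_{n+l}$ has the law of $x_n$, whence $(a_{n+l}-a_n)^2\leq\E\|x_{n+l}-x'_{n+l}\|^2$. By
\eqref{e:couple} and \eqref{e:energy}, each of these numbers is at most $ls^2$, and their sum over
$n$ is at most $ls^2/\kappa$. Lemma~\ref{l:chain} gives the claim.

(ii) and (iii): Let $(M_i)$ be as in Lemma~\ref{l:fejer} and let $Y=(\ell^2,\|\cdot\|_*)$. For
$(q,\tilde q)\in\RR^2$ and $y\in Y$, set $u(q)=\frac12\min\{|q|,\gamma\sigma/2\}$ and
\[
F(q,\tilde q,y)=\Big(\frac q4,\;(1-\kappa)\tilde q+\frac{\sqrt\kappa}2\varphi(y),\;\frac{y+[u(q),y]}2\Big).
\]
Then $(2F-\Id)(q,\tilde q,y)=(-q/2,\,(1-2\kappa)\tilde q+\sqrt\kappa\varphi(y),\,[u(q),y])$. Since
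$(1-2\kappa)^2+\kappa\leq1$, Lemma~\ref{l:fejer}(i) bounds the squared norm of an increment of this
map by
\[
\tfrac14(\delta q)^2+\big((\delta\tilde q)^2+\varphi(\delta y)^2\big)
+\big(\tfrac14(\delta q)^2+\|\delta y\|_*^2-\varphi(\delta y)^2\big).
\]
So $F$ is firmly nonexpansive, and Lemma~\ref{l:model} applies.

By induction, the first coordinate of $x_n$ has modulus at most $\gamma\sigma/3$. The first argument
of $F$ in \eqref{e:model} therefore has modulus at least $2\gamma\sigma/3$, and $u$ takes the value
$\gamma\sigma/4$ at every iteration, whatever the signs are. It follows that
$y_n(j)=(\gamma\sigma/4)\PP(b_n\geq j)$ and $\varphi(y_n)=(\gamma\sigma/4)\E\Theta(b_n)\geq0$. The
second coordinate $\tilde x_n$ of $x_n$ is thus deterministic, and
\[
\tilde x_{n+1}=(1-\kappa)^2\tilde x_n+\frac{\sqrt\kappa\,\gamma\sigma}{8}\,\E\Theta(b_n).
\]
Suppose that $\kappa N\geq1$ and that, for some $i\geq1$, $M_i=\lceil N/2\rceil$ and
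$M_{i-1}\leq\sqrt N$. For $N-\lfloor1/\kappa\rfloor\leq n<N$ we have
\[
M_{i-1}+\E|b_n-M_i|\leq\tfrac32\sqrt N+1/\kappa\leq\tfrac52\sqrt{N/\kappa}.
\]
Lemma~\ref{l:fejer}(ii) and Jensen's inequality then give
$\E\Theta(b_n)\geq\frac1{84}\log(\kappa N/25)$. If $\kappa N\geq625$, we deduce from \eqref{e:elem} that
\[
\tilde x_N\geq c\,\frac{\gamma\sigma}{\sqrt\kappa}\log(\kappa N)
=c\,\sigma\sqrt{\gamma/\mu}\,\log(\kappa N).
\]
The choice $M_i=2^{2^i}$ for $i\geq1$, with $N=2M_i$, proves (iii). The choice
$(M_0,M_1)=(1,\lceil N/2\rceil)$ proves (ii) when $\kappa N\geq625$. In the remaining range, take
$F=\Id$; then $\E\|x_N\|^2\geq\gamma^2\sigma^2/(32\kappa)$ by \eqref{e:elem}.
\end{proof}

\noindent{\bf General unbiased estimates.}
The proof of Theorem~\ref{t:iid}(i) uses the invariance of the noise under time shifts. Without this
invariance the error can be much larger. We first show that a single error can be delayed by any
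prescribed number of iterations at a moderate cost.

\begin{lemma}\label{l:kick}
For every $k\geq1$ there are a Euclidean space $Y$ and a firmly nonexpansive map $F$ on $\RR\oplus Y$,
with $F0=0$, such that the sequence defined by $(x_1,y_1)=F(-1,0)$ and
$(x_{j+1},y_{j+1})=F((1-\kappa)x_j,y_j)$ satisfies $x_k^2\geq c/(1+\kappa\sqrt k)$.
\end{lemma}
\begin{proof}
Let $k_0$ be a large absolute constant. If $\kappa k\leq k_0$, then $F=\Id$ gives
$|x_k|\geq4^{-k_0}$. Otherwise set $l=\lceil\sqrt k+1/\kappa\rceil$ and $m=\lfloor k/2\rfloor$, so
that $l\leq m$. Let $Y=\RR^{\{-l,\ldots,m\}}$ and let $S$ be the right shift on $Y$, for which
$\|Sy\|^2=\|y\|^2-y(m)^2$. Let $y^\circ$ be equal to $\eta=(2l+1)^{-1/2}/10$ on $\{-l,\ldots,l\}$ and
to $0$ elsewhere. On the set
\[
\Omega=\{(q,y):\ q\geq-1/4,\ y\geq0,\ \|y\|\leq1/10\}
\]
define
\[
F(q,y)=(x^+,y^+)=\Big(\max\{(1-\kappa)q,\kappa q\}+\frac{\sqrt\kappa}2y(m),\;\frac{y+Sy}2\Big),
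\]
and set $F(-1,0)=(-1/4,y^\circ)$. On $\Omega$, the map
$2F-\Id\colon(q,y)\mapsto((1-2\kappa)|q|+\sqrt\kappa\,y(m),Sy)$ is nonexpansive. For
$(q,y)\in\Omega$ we have $x^+\geq-1/8$ and $q-x^+\geq-3/10$, while $y^+$, $y-y^+$ and $y^\circ$ have
norm at most $1/10$. Therefore
\[
\big(x^++\tfrac14\big)\big(q-x^++\tfrac34\big)+\scal{y^+-y^\circ}{y-y^++y^\circ}
\geq\tfrac9{160}-\tfrac1{25}>0 .
\]
Thus $F$ is firmly nonexpansive on $\Omega\cup\{(-1,0)\}$, and we extend it by Lemma~\ref{l:ext}.

By induction, $((1-\kappa)x_j,y_j)\in\Omega$ and $x_j\geq-4^{-j}$ for all $j\geq1$. Moreover,
\[
y_j(m)=\eta\,\PP(|b_{j-1}-m|\leq l)\qquad\text{and}\qquad
x_{j+1}\geq(1-\kappa)^2x_j+\frac{\sqrt\kappa}2y_j(m).
\]
For $k-\lfloor1/\kappa\rfloor\leq j<k$ we have $|\E b_{j-1}-m|\leq1/\kappa$, so Chebyshev's inequality
gives $y_j(m)\geq3\eta/4$. Using \eqref{e:elem} and $\kappa(2l+1)\leq4(1+\kappa\sqrt k)$, we find
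\[
x_k\geq-4^{-k/2}+\frac{3\eta}{256\sqrt\kappa}\geq-4^{-k/2}+c\,(1+\kappa\sqrt k)^{-1/2}.
\]
As $k>k_0$, the last term is at least $2\cdot4^{-k/2}$ when $k_0$ is large enough.
\end{proof}

\begin{theorem}\label{t:mart}
Consider Algorithm~\ref{a:1} with $z_0=\oz$, and let $(\sigma_n)_{n\in\NN}$ be a nonincreasing
sequence in $[0,+\infty[$.
\begin{enumerate}
\item Under {\rm(U)}, for every $N\geq1$,
\[
\E\|x_N-\ox\|^2\leq\frac{C\gamma^2}{1+\kappa\sqrt N}\sum_{n<N}\sigma_n^2 .
\]
\item For every sequence of integers $0=N_0<N_1<\cdots$ there is a model instance, with independent
symmetric errors of norm $\|\xi_n\|=\sigma_n$, such that
\[
(\forall i\geq1)\qquad
\E\|x_{N_i}-\ox\|^2\geq\frac{c\gamma^2}{1+\kappa\sqrt{N_i}}\sum_{N_{i-1}\leq n<N_i}\sigma_n^2 .
\]
In particular, taking $N_1=N$, the bound {\rm(i)} is sharp for every $N$ up to an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
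(i): Set $\Lambda=\gamma^2\sum_{n<N}\sigma_n^2$. Since $z_n^{[0]}=\oz$, \eqref{e:restart} gives
$\E\|x_N-\ox\|^2\leq\Lambda$. It remains to prove the bound $C\Lambda/(\kappa\sqrt N)$. Write
$\tn{\cdot}_2=(\E\tn{\cdot}^2)^{1/2}$ and $t_j=N-\lfloor2^{-j}N\rfloor$. For $j\geq1$ and $n\geq t_j$,
set $d_n^j=z_n^{[t_j]}-z_n^{[t_{j-1}]}$. As $(\sigma_n)$ is nonincreasing, \eqref{e:restart} gives
$\tn{d^j_{t_j}}_2^2\leq2^{1-j}\Lambda$. From time $t_j$ on, both runs are orbits of $T$. Hence, by
\eqref{e:T},
\begin{equation}\label{e:dj}
\tn{d_N^j}_2^2\leq2^{1-j}\Lambda\qquad\text{and}\qquad
\sum_{n\geq t_j}\tn{d_{n+1}^j-d_n^j}_2^2\leq2^{2-j}\Lambda .
\end{equation}
Since $T$ is nonexpansive for $\tn\cdot$, the speed $\nu_j(n)=\tn{z_{n+1}^{[t_j]}-z_n^{[t_j]}}_2$ is
nonincreasing in $n\geq t_j$. The interval $[t_j,t_{j+1}]$ contains at least $2^{-j-1}N$ integers.
By \eqref{e:dj}, one of them satisfies $\tn{d_{n+1}^j-d_n^j}_2^2\leq8\Lambda/N$. For this $n$,
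\[
\nu_j(t_{j+1})\leq\nu_j(n)\leq\nu_{j-1}(n)+\sqrt{8\Lambda/N}\leq\nu_{j-1}(t_j)+\sqrt{8\Lambda/N}.
\]
Since $\nu_0=0$, we obtain $\nu_j(N)\leq j\sqrt{8\Lambda/N}$. Another use of \eqref{e:T} now gives
\begin{align*}
\kappa\,\E\|x_N^{[t_j]}-x_N^{[t_{j-1}]}\|^2&\leq\tn{d_N^j}_2^2-\tn{d_{N+1}^j}_2^2\\
&\leq2\tn{d_N^j}_2\big(\nu_j(N)+\nu_{j-1}(N)\big)\leq16j\,2^{-j/2}\frac{\Lambda}{\sqrt N}.
\end{align*}
The differences on the left add up to $x_N-\ox$, and $\sum_j\sqrt j\,2^{-j/4}<\infty$. Minkowski's
inequality concludes the proof.

(ii): For $N_{i-1}\leq n<N_i$, let $F_n$ and $Y_n$ be given by Lemma~\ref{l:kick} with $k=N_i-n$.
Let $X$ have the orthonormal basis $(e_n)_{n\in\NN}$ and let $Y=\bigoplus_nY_n$. Let $F$ act on
$\RR e_n\oplus Y_n$ as $\gamma\sigma_nF_n(\cdot/(\gamma\sigma_n))$, or as the identity if
$\sigma_n=0$. Since each block fixes $0$, $F$ is well defined and firmly nonexpansive on $X\oplus Y$.
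Apply Lemma~\ref{l:model} with $\xi_n=\sigma_n\varepsilon_ne_n$. The $n$th block stays at $0$ until
time $n$ and receives only the error $\xi_n$. On the event $\{\varepsilon_n=1\}$,
Lemma~\ref{l:kick} gives $\scal{x_{N_i}}{e_n}^2\geq c\gamma^2\sigma_n^2/(1+\kappa\sqrt{N_i})$. Take
expectations and sum over $n$.
\end{proof}

\begin{corollary}\label{c:mart}
Let $(\sigma_n)_{n\in\NN}$ be nonincreasing. Then $\E\|x_n-\ox\|^2\to0$ for every instance of
Problem~\ref{p:1} and every run of Algorithm~\ref{a:1} satisfying {\rm(U)} if and only if
$\sum_{n<N}\sigma_n^2=o(\sqrt N)$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{t:mart}(i) and \eqref{e:transient}. If the condition fails,
there are $\epsilon>0$ and $0=N_0<N_1<\cdots$ such that
$\sum_{N_{i-1}\leq n<N_i}\sigma_n^2\geq\epsilon\sqrt{N_i}$, and Theorem~\ref{t:mart}(ii) applies.
\end{proof}

\begin{remark}\
\begin{itemize}
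\item If $L=\Id$ and $V=\HH$, then $R=0$ and \eqref{e:alg} is forward-backward splitting. Under (U),
\eqref{e:step} and \eqref{e:fwd} give
$\E\|x_{n+1}-\ox\|^2\leq(1-\kappa)\E\|x_n-\ox\|^2+\gamma^2\sigma_n^2$, which is the usual noise
floor. For general $L$ and $V$, \eqref{e:restart} shows that this level is respected on average over
time, so the large errors found above occur at rare iterations.
\item Our examples have $\|LP_V\|=1$. This is allowed in \cite[Theorem~4.3]{RVV}, whereas
\cite[Theorem~3.2]{RVV} requires a strict inequality. Replace $L$ by $\lambda\Id$ with $\lambda<1$.
The iterates depend continuously on $\lambda$, so the lower bounds at a given $N$ persist for
$\lambda$ close to $1$. So does Theorem~\ref{t:iid}(iii). Indeed, each coordinate of $x_n$, with the
corresponding coordinate of $v_n$, obeys a two-dimensional linear recursion. The first is driven by
$\varepsilon_n$ and the second by $\varphi(y_n)$. Both are exponentially stable at $\lambda=1$, so
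their impulse responses are continuous in $\ell^1$ near $\lambda=1$. Hence $u$ still equals
$\gamma\sigma/4$, the sequence $\varphi(y_n)=O(\log n)$ is unchanged, and $\tilde x_n$ changes by an
arbitrarily small multiple of $\log n$.
\item The space $Y$ in Theorem~\ref{t:iid}(iii) is infinite dimensional. We do not claim that the
mean square error can be unbounded on a fixed finite dimensional problem.
\item The monotonicity of the speed along a noiseless orbit is classical \cite{BL}. Davis and Yin
\cite{DY} use it to obtain nonergodic $1/\sqrt N$ estimates of strong convexity terms in
deterministic splitting. Theorem~\ref{t:mart}(i) applies this idea to differences of runs, one dyadic
scale at a time. Extending a partially defined operator to build a worst case is standard in
performance estimation \cite{RTBG}.
\end{itemize}
\end{remark}

\section{Saddle point problems}\label{s:saddle}

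For minimization problems the influence of past errors decays faster, and we can determine it for an
arbitrary sequence of variances.

\begin{problem}\label{p:2}
In Problem~\ref{p:1}, let $B=\nabla h$ and $A=\partial g$. Here $h\colon\HH\to\RR$ is $\mu$-strongly
convex with a $\beta^{-1}$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex on
$\GG$. Thus $\ox$ minimizes $h+g\circ L$ over $V$, and $\oz$ is a saddle point on $V\times\GG$ of
\[
K(x,v)=h(x)+\scal{Lx}{v}-g^*(v).
\]
\end{problem}

\begin{theorem}\label{t:min}
Consider Algorithm~\ref{a:1} for Problem~\ref{p:2} with $z_0=\oz$, and let $(\sigma_n)_{n\in\NN}$ be
any sequence in $[0,+\infty[$.
\begin{enumerate}
\item Under {\rm(U)}, for every $N\geq1$,
\[
\E\|x_N-\ox\|^2\leq24\gamma^2\sum_{n<N}\frac{\sigma_n^2}{1+\kappa(N-n)} .
\]
\item For every sequence of integers $0=N_0<N_1<\cdots$ there is a model instance, in which $g$ is
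the indicator function of a closed convex cone and the errors are independent and symmetric with
$\|\xi_n\|=\sigma_n$, such that
\[
(\forall i\geq1)\qquad
\E\|x_{N_i}-\ox\|^2\geq c\gamma^2\sum_{N_{i-1}\leq n<N_i}\frac{\sigma_n^2}{1+\kappa(N_i-n)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): As before, $V=\HH$. After translating the variables and subtracting affine functions from $h$
and $g^*$, we may assume that $\oz=0$, $h\geq h(0)=0$ and $g^*\geq g^*(0)=0$. Set
$W_n=-K(x_n,v_n)$, so that $W_0=0$. These variables are integrable, because
$0\leq g^*(v^+)\leq\scal{u}{v^+}$ in \eqref{e:u}.

\emph{The primal inequality.} Smoothness and strong convexity give, for all $x\in\HH$,
\[
K(x_{n+1},v_{n+1})-K(x,v_{n+1})\leq\scal{\nabla h(x_n)+L^*v_{n+1}}{x_{n+1}-x}
+\frac{\|x_{n+1}-x_n\|^2}{2\beta}-\frac\mu2\|x_n-x\|^2 .
\]
Insert $\gamma(\nabla h(x_n)+L^*v_{n+1})=x_n-x_{n+1}-\gamma\xi_n$. Using $\gamma\leq\beta/2$ and
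Young's inequality, we get
\begin{multline}\label{e:primal}
\|x_{n+1}-x\|^2\leq(1-\kappa)\|x_n-x\|^2+2\gamma\big(W_{n+1}+K(x,v_{n+1})\big)\\
+2\gamma\scal{\xi_n}{x-x_n}+2\gamma^2\|\xi_n\|^2 .
\end{multline}
Define probability weights by $\pi_{n,0}=(1-\kappa)^n$ and $\pi_{n,s}=\kappa(1-\kappa)^{n-s}$ for
$1\leq s\leq n$. Since $\|x_0-x\|^2\leq(2/\mu)(W_0+K(x,v_0))$, iterating \eqref{e:primal} yields,
simultaneously for all $x$,
\begin{equation}\label{e:unroll}
\|x_n-x\|^2\leq\frac2\mu\sum_{s\leq n}\pi_{n,s}\big(W_s+K(x,v_s)\big)+2\scal{\zeta_n}{x}+\chi_n,
\end{equation}
where
\[
\zeta_n=\gamma\sum_{s<n}(1-\kappa)^{n-1-s}\xi_s,\qquad
\chi_n=\sum_{s<n}(1-\kappa)^{n-1-s}\big(2\gamma^2\|\xi_s\|^2-2\gamma\scal{\xi_s}{x_s}\big).
\]
Set $\rho_n=\gamma^2\sum_{s<n}(1-\kappa)^{n-1-s}\sigma_s^2$. Then $\E\chi_n\leq2\rho_n$ and
$\E\|\zeta_n\|^2\leq\rho_n$. Since $x_n^{[t]}$ is $\FF_t$-measurable, the Cauchy--Schwarz inequality
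and \eqref{e:restart} give
\[
\E\Big\langle\gamma\sum_{t\leq s<n}\xi_s\;\Big|\;x_n\Big\rangle
=\E\Big\langle\gamma\sum_{t\leq s<n}\xi_s\;\Big|\;x_n-x_n^{[t]}\Big\rangle
\leq\gamma^2\sum_{t\leq s<n}\sigma_s^2 .
\]
The weights in $\zeta_n$ increase with $s$, so a nonnegative combination of these inequalities gives
$\E\scal{\zeta_n}{x_n}\leq\rho_n$. Put $w_n=\sum_s\pi_{n,s}\E W_s$ and $\alpha_n=5\mu\rho_n/2$. In
\eqref{e:unroll} we use
$2\scal{\zeta_n}{x}-\|x_n-x\|^2\leq2\scal{\zeta_n}{x_n}+\|\zeta_n\|^2$. This shows that every square
integrable random vector $x$, adapted or not, satisfies
\begin{equation}\label{e:low}
\E\sum_{s\leq n}\pi_{n,s}K(x,v_s)\geq-w_n-\alpha_n .
\end{equation}
On the other hand, $K(0,\cdot)\leq0$, so \eqref{e:unroll} with $x=0$ gives
\begin{equation}\label{e:xw}
\E\|x_N\|^2\leq\frac2\mu w_N+2\rho_N .
\end{equation}

\emph{The dual inequality.} By \eqref{e:u}, for $j\geq1$ and $v\in\operatorname{dom}g^*$,
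\[
K(x_j,v)+W_j\leq\gamma\scal{R(v_j-v_{j-1})}{v-v_j}\leq\frac\gamma2\big(\|v_{j-1}-v\|_R^2-\|v_j-v\|_R^2\big).
\]
Take $v=v_s$, average with the weights $\pi_{n,s}$, and apply \eqref{e:low} with $x=x_j$. Since
$\E W_j=w_{j-1}+(w_j-w_{j-1})/\kappa$, we obtain
\begin{equation}\label{e:dual}
w_{j-1}+\frac{w_j-w_{j-1}}\kappa-w_n-\alpha_n\leq\Psi(j-1,n)-\Psi(j,n),
\end{equation}
where $\Psi(j,n)=\frac\gamma2\sum_s\pi_{n,s}\E\|v_j-v_s\|_R^2$. Set
$k_n=\kappa\Psi(n,n)/(1-\kappa)\geq0$ and $E_n=w_n+k_n$. We have $k_{n+1}=\kappa\Psi(n+1,n)$, so
\eqref{e:dual} with $j=n+1$ reads $E_{n+1}\leq E_n-\kappa(k_n-\alpha_n)$. Therefore, for $n\leq N$,
\[
\sum_{n\leq j<N}(k_j-\alpha_j)+\frac{w_N}\kappa\leq\frac{E_n}\kappa .
\]
Summing \eqref{e:dual} over $n<j\leq N$, with $n$ fixed, gives in turn
\[
\sum_{n\leq j<N}w_j+\frac{w_N}\kappa\leq(N-n)(w_n+\alpha_n)+\frac{E_n}\kappa .
\]
With $m_n=N-n+2/\kappa$, the sum of the last two inequalities implies
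\[
S_n:=\frac1{m_n}\Big(\sum_{n\leq j<N}(E_j-\alpha_j)+\frac{2w_N}\kappa\Big)\leq E_n+\alpha_n .
\]
For $n<N$ it follows that $m_{n+1}S_{n+1}=m_nS_n-E_n+\alpha_n\leq m_{n+1}S_n+2\alpha_n$. Since
$S_0\leq E_0+\alpha_0=0$ and $S_N=w_N$, we get $w_N\leq\sum_{n<N}2\alpha_n/m_{n+1}$. By \eqref{e:xw},
\[
\E\|x_N\|^2\leq10\kappa\sum_{n<N}\frac{\rho_n}{1+\kappa(N-n)}+2\rho_N .
\]
It remains to insert the definition of $\rho_n$. We have
$1+\kappa(N-s)\leq(1+\kappa(N-n))(1+\kappa(n-s))$ for $s<n<N$, as well as
\[
\kappa\sum_{j\geq1}(1-\kappa)^{j-1}(1+\kappa j)=2\qquad\text{and}\qquad
(1-\kappa)^{j-1}\leq\frac2{1+\kappa j}.
\]
Hence the coefficient of $\gamma^2\sigma_s^2$ is at most $(20+4)/(1+\kappa(N-s))$.

(ii): Fix $k\geq1$. For a closed convex cone $D\subset\RR^2$, let $F(q,y)=(q-a^+,y^+)$, where
$(a^+,y^+)=P_D(q,y)$. Let $(x_1,y_1)=F(1,0)$ and $(x_{j+1},y_{j+1})=F((1-\kappa)x_j,y_j)$. We claim
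that $x_k^2\geq c/(1+\kappa k)$ for a suitable $D$. If $\kappa k<2$, then $D=\{0\}$ gives
$x_k\geq1/16$. Otherwise, let
\[
D=\{(a,y):\ \epsilon y\leq a\leq y\},\qquad\epsilon=\sqrt{\kappa/(2k)}\leq1/2 .
\]
Then $(x_1,y_1)=(1/2,1/2)$ and $(x_2,y_2)=(0,1/2)$. From this point consider the recursion
\[
x_{j+1}=(1-\kappa)x_j-\epsilon y_{j+1},\qquad y_{j+1}=y_j+\epsilon x_{j+1}\qquad(2\leq j<k),
\]
in which $x_{j+1}=((1-\kappa)x_j-\epsilon y_j)/(1+\epsilon^2)$. By induction,
$-\epsilon/(2\kappa)\leq x_j\leq0$ and $1/2\geq y_j\geq1/2-j\epsilon^2/(2\kappa)\geq1/4$. So
$(\epsilon y_{j+1},y_{j+1})$ belongs to $D$, and
\[
((1-\kappa)x_j,y_j)-(\epsilon y_{j+1},y_{j+1})=|x_{j+1}|\,(-1,\epsilon)
\]
is normal to $D$ at that point. The recursion therefore describes the orbit of $F$. Since
$\kappa(k-2)\geq1$,
\[
|x_k|\geq\frac\epsilon{4\kappa}\big(1-(1-\kappa)^{k-2}\big)\geq\frac\epsilon{8\kappa}
=\frac1{\sqrt{128\kappa k}},
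\]
which proves the claim. Now repeat the proof of Theorem~\ref{t:mart}(ii) with these positively
homogeneous blocks and with the events $\{\varepsilon_n=-1\}$. By Lemma~\ref{l:model}, the resulting
operator $A$ is the normal cone operator of the polar of the product of the cones.
\end{proof}

\begin{corollary}\label{c:min}
Let $(\sigma_n)_{n\in\NN}$ be nonincreasing. Then $\E\|x_n-\ox\|^2\to0$ for every instance of
Problem~\ref{p:2} and every run of Algorithm~\ref{a:1} satisfying {\rm(U)} if and only if
$\sigma_n^2\log n\to0$.
\end{corollary}
\begin{proof}
The sum in Theorem~\ref{t:min}(i) is at most
$\kappa^{-1}\big(2N^{-1}\sum_{n<N}\sigma_n^2+\sigma^2_{\lfloor N/2\rfloor}(1+\log N)\big)$. With
\eqref{e:transient}, this gives sufficiency. If the condition fails, choose $N_i\geq2N_{i-1}$ such
that $\inf_{i\geq1}\sigma_{N_i}^2\log N_i>0$, and apply Theorem~\ref{t:min}(ii).
\end{proof}

\begin{remark}\
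\begin{itemize}
\item The recursion on the averages $S_n$ adapts the suffix averaging argument of Shamir and Zhang
\cite{SZ}. Logarithmic factors are known to be unavoidable for last iterate function values of
stochastic subgradient methods \cite{HLPR}, where the lower bounds also use a new direction at each
step. Exact last iterate bounds for the stochastic proximal gradient method are given in \cite{CR}.
Theorem~\ref{t:min} concerns instead the distance to the solution of a strongly convex problem, for
which the proximal gradient method loses no logarithm.
\item One combination is not settled here. For Problem~\ref{p:2} with additive i.i.d.\ errors, the
worst case lies between $c$ and $C\log(\kappa N)$ times $\gamma\sigma^2/\mu$ when $\kappa N\geq2$.
We do not know its exact order.
\end{itemize}
\end{remark}

\section{Application to sums of composite operators}\label{s:sum}

We finally turn to \cite[Problem~5.1]{RVV}, which has no subspace constraint. When all the linear
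operators are the identity, the iteration below is a stochastic form of generalized forward-backward
splitting \cite{RFP}.

\begin{problem}\label{p:3}
Let $B$ be as in Problem~\ref{p:1}, and let $\omega_1,\ldots,\omega_m$ be strictly positive with sum
$1$. For each $i$, let $A_i$ be maximally monotone on a real separable Hilbert space $\GG_i$, and let
$L_i\colon\HH\to\GG_i$ be linear with $\|L_i\|\leq1$. The goal is to find the point $\ox$, assumed to
exist, such that
\[
0\in B\ox+\sum_{i=1}^m\omega_iL_i^*A_i(L_i\ox).
\]
\end{problem}

\begin{corollary}
In Problem~\ref{p:3}, let $\gamma\in\left]0,\beta/2\right]$ and iterate
\begin{equation}\label{e:sum}
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
p_n=x_n-\gamma\big(r_n+\sum_i\omega_iL_i^*v_{i,n}\big)\\
v_{i,n+1}=J_{\gamma^{-1}A_i^{-1}}(v_{i,n}+\gamma^{-1}L_ip_n)\qquad(1\leq i\leq m)\\
x_{n+1}=x_n-\gamma\big(r_n+\sum_i\omega_iL_i^*v_{i,n+1}\big).
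\end{array}\right.
\end{equation}
\begin{enumerate}
\item Starting from a primal-dual solution, the upper bounds of Theorems~\ref{t:iid} and
\ref{t:mart} hold for \eqref{e:sum}. So does that of Theorem~\ref{t:min} when $B$ is a gradient and
the $A_i$ are subdifferentials. The constants do not depend on $m$, on the weights, or on the $L_i$.
\item All the lower bounds of these theorems hold for \eqref{e:sum} with $m=2$,
$\omega_1=\omega_2=1/2$, $L_1=L_2=\Id$ and $B=\mu\Id$. In the case of Theorem~\ref{t:min}, $A_1$ and
$A_2$ are the normal cone operators of two closed convex cones.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Equip $\GG=\GG_1\times\cdots\times\GG_m$ with the scalar product
$\sum_i\omega_i\scal{v_i}{v_i'}$. Let $A$ be the product of the $A_i$, let $Lx=(L_ix)_{1\leq i\leq m}$,
and let $V=\HH$. Then $\|L\|\leq1$ and $L^*v=\sum_i\omega_iL_i^*v_i$, so \eqref{e:sum} is
\eqref{e:alg}.

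(ii): Take a model instance, with iterates $(x_n,v_n)$, and let $\Sigma=2P_V-\Id$. Set $A_1=A$ and
$A_2=\Sigma A\Sigma$. Then $0$ solves Problem~\ref{p:3}, and
$J_{\gamma^{-1}A_2^{-1}}=\Sigma J_{\gamma^{-1}A^{-1}}\Sigma$. The vectors $x_n$, $r_n$ and $p_n$ lie
in $V$, and $(v_n+\Sigma v_n)/2=P_Vv_n$. By induction, \eqref{e:sum} started at $0$ produces the same
$x_n$, with $v_{1,n}=v_n$ and $v_{2,n}=\Sigma v_n$. If $A=N_{D^\ominus}$, then
$A_2=N_{\Sigma D^\ominus}$.
\end{proof}

\end{document}
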